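# Minimax Optimal High-Dimensional Classification under Pointwise Sparsity using Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric rates in high-dimensional classification usually rest on a short list of relevant features shared by all subjects. We show that no such list is needed. It suffices that the gradient of the conditional class probability be sparse at each point, with a support that may change from point to point. For such functions, and for modular compositions of them with unrestricted widths, we determine the minimax excess misclassification risk up to constants, uniformly in the sample size, the dimension and the noise constant. A deep neural network classifier attains the rate adaptively, up to a power of $\log n$.

## 1 Introduction

When features far outnumber observations, accurate classification requires some form of sparsity. For Gaussian populations, minimax rates were obtained in [7]. For non-Gaussian populations in fixed dimension, optimal rates under smoothness and noise conditions are due to [1]. Deep neural network (DNN) classifiers attain them up to logarithms [10], also under the modular structure of [15]; see [19]. Wang and Shang [16] studied modular structure when the dimension grows exponentially with the sample size, and related regression results appear in [5, 9, 18]. In these high-dimensional models, each component depends on a short list of variables that is fixed over the whole feature space.

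Let $X\in\mathcal X=[0,1]^d$, $d\ge2$, be a feature vector with label $Y\in\{-1,1\}$. Let $\theta$ collect the two class densities and prior probabilities, and put $\eta_\theta(x)=\mathbb P_\theta(Y=1\mid X=x)$. The Bayes classifier is $C_\theta^*=\operatorname{sgn}(\eta_\theta-1/2)$, with $\operatorname{sgn}0=1$. A classifier $\widehat C$ trained on $n$ independent copies of $(X,Y)$ has excess risk
$$\mathcal E_\theta(\widehat C)=\mathbb P_\theta(\widehat C(X)\ne Y)-\mathbb P_\theta(C^*_\theta(X)\ne Y).$$
The minimax excess misclassification risk (MEMR) over a space $\Theta$ is $\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)$.

Often only a few features matter for each subject, but which ones matter depends on the subject. The direct formulation is that $\eta_\theta$ is continuously differentiable and
$$\|\nabla\eta_\theta(x)\|_0\le t\quad\text{for every }x\in\mathcal X,\tag{1}$$
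where $\|\cdot\|_0$ counts nonzero entries. This condition is used in zeroth-order optimization [17], where the query points can be chosen. Local variable selection from random samples is studied in [2, 4, 12, 13]. Those methods use observations near the target point, and in high dimensions there are typically none. A function satisfying (1) can depend on all $d$ features, and if (1) holds only almost everywhere, learning requires exponentially many samples even for $t=1$ (Proposition 1). To our knowledge, it was not known whether (1) permits learning from $O(\log d)$ samples under arbitrary feature distributions.

We show that it does, and we find the exact rate. Suppose $\eta_\theta$ satisfies (1) and is $\beta$-Hölder in each variable. Under a noise condition with exponent $\alpha$ and a fixed constant, and for $\log d\le n$, the MEMR has order
$$n^{-\frac{\beta(\alpha+1)}{\beta(\alpha+2)+t}}+\Big(\frac{\log d}{n}\Big)^{\frac{\beta(\alpha+1)}{\beta(\alpha+2)+t-1}}.\tag{2}$$
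The first term is the rate for $t$ known features. The second is the whole price of an unknown, moving support. The proof rests on a structure theorem: the pointwise condition (1) forces interaction order at most $t$, and it forces uniform approximability by a function of a number of features that does not depend on $d$. We obtain the exact rate more generally when every module of the model in [16] is only pointwise sparse and the number of modules is unrestricted. The result also shows that the lower bound stated in [16] needs correction.

Section 2.1 describes the classifier, Section 2.2 states the results, and Section 3 contains the proofs.

## 2 Deep neural network classifier and its optimality under pointwise sparsity

### 2.1 Deep neural network classifier

Let $\sigma_V(y)=(y-V)_+$, applied coordinatewise. Let $\mathcal F(L,s,k)$ consist of the networks
$$W_l\sigma_{V_l}W_{l-1}\cdots W_1\sigma_{V_1}W_0x,\qquad l\le L,$$
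with output clipped to $[-1,1]$, subject to two constraints. There are at most $s$ nonzero weights and shifts, each bounded in absolute value by $2^L$, and $W_0$ has at most $k$ nonzero columns. The second constraint limits the number of features that are read, in the spirit of the selection layer of [9].

With the hinge loss $\phi(z)=(1-z)_+$, the classifier is built as follows.

- Step 1. Split the sample into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.
- Step 2. For each $(L,s,k)\in\{1,\dots,n\}^3$, minimize $\sum_i\phi(Y_if(X_i))$ over $\mathcal F(L,s,k)$ on the first part.
- Step 3. Among these minimizers, let $\widehat f$ have the smallest hinge loss on the second part. Set $\widehat C_{\rm DNN}=\operatorname{sgn}\widehat f$.

No parameter of the model is used.

### 2.2 Minimax optimality under pointwise sparsity

Call $g:[0,1]^m\to\mathbb R$ *pointwise $t$-sparse* if it is a $C^1$ function with at most $t$ nonzero partial derivatives at every point, or a uniform limit of such functions. Limits are included so that every continuous function of $t$ fixed variables qualifies.

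For example, let $\gamma_1,\gamma_2,\dots$ be smooth with disjoint supports, and let the $f_j$ be smooth. Then
$$\sum_{j=2}^m\gamma_j(x_1)f_j(x_j)\qquad\text{and}\qquad\gamma_1(x_1)\gamma_2(x_2)+\gamma_1(x_2)\gamma_2(x_3)+\gamma_1(x_3)\gamma_2(x_1)$$
are pointwise $2$-sparse. The first can involve all $m$ variables. In the second, no single variable decides which others are active.

For $\beta>0$, $\nu=\lceil\beta\rceil$ and $v:[0,1]\to\mathbb R$, put
$$\|v\|_\beta=\max_{i<\nu}\|v^{(i)}\|_\infty+\sup_{z\ne z'}\frac{|v^{(\nu-1)}(z)-v^{(\nu-1)}(z')|}{|z-z'|^{\beta-\nu+1}}.$$
Let $\mathcal S_m(t,\beta,K)$ be the set of pointwise $t$-sparse functions on $[0,1]^m$ whose restrictions $v$ to axis-parallel lines all satisfy $\|v\|_\beta\le K$.

Fix $q\ge0$, positive integers $t_0,\dots,t_q$, and $\beta_0,\dots,\beta_q,K>0$. Let $\mathcal G_0$ consist of the $[0,1]$-valued members of $\mathcal S_d(t_0,\beta_0,K)$. For $u\ge1$, let $\mathcal G_u$ consist of the $[0,1]$-valued functions
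$$g(f_1,\dots,f_m),\qquad m\ge1,\quad g\in\mathcal S_m(t_u,\beta_u,K),\quad f_1,\dots,f_m\in\mathcal G_{u-1}.\tag{3}$$
The widths $m$ are arbitrary. After rescaling intermediate ranges and enlarging $K$, the modular class of [15, 16] is contained in $\mathcal G_q$.

Throughout, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the depth, the sparsity and smoothness parameters, $K$ and $\alpha$. They never depend on $n$, $d$, the widths, or the noise constant below.

The first result turns pointwise sparsity into global structure. Define the influence $I_j$ as the supremum of $|g(x)-g(y)|$ over pairs that differ only in coordinate $j$.

**Theorem 2.1.** *Let $g$ be pointwise $t$-sparse on $[0,1]^m$, and let $\bar t=t(t+1)/2$.*

*(a) $g$ is a sum of functions of at most $t$ variables each.*

*(b) Every $x$ has a set $\Gamma(x)$ of at most $\bar t$ coordinates such that $g(y)=g(x)$ whenever $y$ agrees with $x$ on $\Gamma(x)$.*

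*(c) If $g\in\mathcal S_m(t,\beta,K)$, then $\sum_{j:I_j>0}I_j^{(t-1)/\beta}\lesssim1$.*

The size of $\mathcal G_q$ is governed by two exponents. Starting from $\rho_{-1}=\kappa_{-1}=0$, let
$$\rho_u=\max\Big\{\rho_{u-1},\ \frac{t_u-1+\rho_{u-1}}{\beta_u},\ \frac{t_u}{\beta_u}\Big\},\qquad\kappa_u=\max\Big\{\kappa_{u-1},\ \frac{t_u-1+\kappa_{u-1}}{\beta_u}\Big\}.\tag{4}$$
Write $\rho=\rho_q$ and $\kappa=\kappa_q$. By induction, $\kappa<\rho$. For lower bounds we assume
$$d\ge2+t_0+\dots+t_q,\qquad K\ge K_0,\tag{5}$$
where $K_0$ is a constant depending only on $\beta_0,\dots,\beta_q$. Let $\mathcal N(\epsilon,\cdot)$ denote the covering number in the supremum norm.

**Theorem 2.2.** *For $0<\epsilon\le1$,*
$$\log\mathcal N(\epsilon,\mathcal G_q)\lesssim H(\epsilon):=\epsilon^{-\rho}+\epsilon^{-\kappa}\log d.$$
*Under (5), the reverse inequality holds for all $\epsilon$ below a positive constant.*

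We use the noise condition of [16], with no restriction on the growth of its constant.

**Assumption 1.** For given $\alpha\ge0$ and $C_d\ge8^\alpha$, we have $\mathbb P_\theta(|\eta_\theta(X)-1/2|\le\epsilon)\le C_d\epsilon^\alpha$ for all $\epsilon>0$.

Let $\Theta$ be the set of $\theta$ that satisfy Assumption 1 and $\eta_\theta\in\mathcal G_q$. The densities are otherwise arbitrary, so the features may be dependent in any way. Define
$$r_a(x)=\min\Big\{1,\ x^{\frac1{2+a}},\ C_d^{\frac{1+a}{\alpha+2+a}}x^{\frac{\alpha+1}{\alpha+2+a}}\Big\}.$$

**Theorem 2.3.** *Under (5), for all $n\ge1$,*
$$\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)\gtrsim r_\rho\Big(\frac1n\Big)+r_\kappa\Big(\frac{\log d}n\Big).$$

**Theorem 2.4.** *(a) For all $n\ge1$,*
$$\inf_{\widehat C}\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C)\lesssim r_\rho\Big(\frac1n\Big)+r_\kappa\Big(\frac{\log d}n\Big).$$
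*(b) For all $n\ge3$,*
$$\sup_{\theta\in\Theta}\mathcal E_\theta(\widehat C_{\rm DNN})\lesssim r_\rho\Big(\frac{\log^3n}n\Big)+r_\kappa\Big(\frac{\log d}n\Big).$$

For fixed $C_d$ and $\log d\le n$, the MEMR therefore has order
$$n^{-\frac{\alpha+1}{\alpha+2+\rho}}+\Big(\frac{\log d}n\Big)^{\frac{\alpha+1}{\alpha+2+\kappa}}.\tag{6}$$
For $q=0$ this is (2). The dimension has no effect on the rate until $\log d$ reaches $n^{(\rho-\kappa)/(\alpha+2+\rho)}$. When $\log d$ is a larger power of $n$, the DNN classifier is optimal with no logarithmic loss. Uniform consistency is possible exactly when $\log d=o(n)$.

Consider $t_u\equiv t$ and $\beta_u\equiv\beta>1$. Then
$$\kappa=(t-1)\sum_{i=1}^{q+1}\beta^{-i},\qquad\rho\le\max\Big\{\frac t\beta,\frac{t-1}{\beta-1}\Big\}.$$
The exponents stay bounded with depth, although $t^{q+1}$ features can be active at one point.

If also $\beta\ge t$, then $\rho=t/\beta$, and the first term of (6) is $n^{-s_0}$ with $s_0=\frac{\beta(\alpha+1)}{\beta(\alpha+2)+t}$. In this case Theorem 2.1 of [16] states a lower bound of order $(\log d/n)^{s_0}$ over a subset of $\Theta$. When $\log d\asymp n^c$ with $0<c<1$, (6) is smaller than this by a power of $n$. That lower bound therefore cannot hold as stated. The upper bound of [16] is not contradicted, and Theorem 2.4 improves it here on a much larger space.

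We close with comments on the assumptions. For $q=0$ and a $C^1$ function $\eta_\theta$, the upper bounds need (1) only in a band $|\eta_\theta-1/2|<\tau$ around the decision boundary, with constants that depend on $\tau$; see the end of Section 3.4. The results concern global minimizers of the empirical loss, and we make no computational claim. Finally, (1) cannot be relaxed to hold almost everywhere.

**Proposition 1.** *Replace $\mathcal G_q$ in the definition of $\Theta$ by the $[0,1]$-valued functions that are $1$-Lipschitz for $\|\cdot\|_\infty$ and have at most one nonzero partial derivative at almost every point. Then the MEMR is at least $1/16$ whenever $n\le\frac18\binom d{\lfloor d/2\rfloor}$.*

## 3 Proofs of Theorems 2.1–2.4

### 3.1 Proof of Theorem 2.1

A box is a product of nondegenerate compact intervals. A vertex is even or odd according to the number of its coordinates that are lower endpoints. The mixed difference $\Delta_Bg$ is the sum of $g$ over the even vertices of $B$ minus the sum over the odd vertices.

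Mixed differences add under subdivision of $B$ by a grid. By compactness, they have the following *locality* property: if every point of $B$ has a relative neighborhood in which all boxes have zero mixed difference, then $\Delta_Bg=0$.

The first lemma is a multivariate form of Rolle's theorem. The related fact that a $C^2$ function with one active block of variables at each point is additive appears in [11]. Here only one derivative is available, whatever the order of the difference.

**Lemma 1.** *Let $g$ be $C^1$ on a box $B\subset\mathbb R^k$, and suppose that at each point some partial derivative vanishes. Then there is a bijection $\pi$ from the even to the odd vertices with $g(\pi v)=g(v)$ for all even $v$. In particular, $\Delta_Bg=0$.*

*Proof.* We use induction on $k$. For $k=1$, $g$ is constant.

Let $k\ge2$. It suffices to prove $\Delta_Bg=0$ for all $g$ satisfying the hypothesis. Indeed, $\Phi\circ g$ then has zero mixed difference for every polynomial $\Phi$. Choosing $\Phi$ equal to one at a given vertex value and zero at the other vertex values shows that each value occurs equally often at even and odd vertices.

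Write $B=Z\times B'$ with $Z$ an interval. Fix $z_0\in Z$ and put $G(y)=\partial_1g(z_0,y)$.

Suppose $G(y_0)\ne0$. Then $\partial_1g\neq0$ on $Z_0\times U$ for a nondegenerate closed interval $Z_0\ni z_0$ and a relative neighborhood $U$ of $y_0$. Take a box $B''\subset U$. For every $z\in Z_0$, the induction hypothesis applies to $g(z,\cdot)$ on $B''$. Hence $Z_0$ is covered by the finitely many closed sets
$$F_\pi=\{z\in Z_0:\ g(z,\pi v)=g(z,v)\text{ for all even vertices }v\text{ of }B''\}.$$
The union of their interiors is dense in $Z_0$, so $z_0$ is a limit of interior points of one $F_\pi$. Differentiating in $z$ at these points and passing to the limit gives $G(\pi v)=G(v)$ for all even $v$. Thus $\Delta_{B''}(\Psi\circ G)=0$ for every function $\Psi$.

Take $\Psi(w)=w\mathbf 1\{|w|>\tau\}$ with $\tau>0$. If $G(y_0)=0$, then $\Psi\circ G$ vanishes near $y_0$. Locality now gives $\Delta_{B'}(\Psi\circ G)=0$. Letting $\tau\downarrow0$ yields $\Delta_{B'}G=0$, and integrating over $z_0\in Z$ yields $\Delta_Bg=0$. ∎

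*Proof of Theorem 2.1(a).* Apply Lemma 1 to any $t+1$ coordinates, with the others frozen. All mixed differences of $g$ in $t+1$ coordinates vanish, hence so do those in more coordinates. This property passes to uniform limits.

For $o\in[0,1]^m$, $S\subset\{1,\dots,m\}$ and $b\in[0,1]^S$, put
$$c_o(S,b)=\sum_{T\subset S}(-1)^{|S\setminus T|}g(b_T,o_{T^c}).$$
This is zero when $|S|>t$. Möbius inversion gives
$$g(x)=\sum_{|S|\le t}c_o(S,x_S).\qquad∎\tag{7}$$

*Proof of Theorem 2.1(b).* The argument adapts the intersecting-certificates method for Boolean decision trees [6]. First let $g$ be $C^1$ with $t$-sparse gradient, and use induction on $t$. For $t=0$, $g$ is constant.

Let $t\ge1$, and suppose $\nabla g(x)$ has support $S$ with $|S|=t$. We claim that $\nabla g$ is constant on the fiber $\{y:y_S=x_S\}$. The set of $y$ in the fiber with $\nabla g(y)=\nabla g(x)$ is closed. Near such a $y$, the $t$ partial derivatives in $S$ stay nonzero, so all others vanish. Thus $g$, and with it $\nabla g$, locally depends only on the coordinates in $S$. The set is therefore also open in the fiber, which proves the claim.

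Fibers belonging to disjoint sets of coordinates intersect. Hence any two gradient supports of size $t$ have a common element.

If there is no support of size $t$, the induction hypothesis applies directly. Otherwise fix one, $S_0$. Given $x$, freeze the coordinates in $S_0$ at $x_{S_0}$. Every support of size $t$ meets $S_0$, so the restricted function has $(t-1)$-sparse gradient. Let $\Gamma(x)$ be the union of $S_0$ and the set given by induction for this restriction. Its size is at most $t+t(t-1)/2=\bar t$.

For a uniform limit, fix $x$ and pass to a subsequence along which $\Gamma(x)$ is constant. ∎

Parts (a) and (b) together make the expansion (7) sparse on every grid.

**Lemma 2.** *Let $g$ be pointwise $t$-sparse, let $o\in[0,1]^m$, and let $A=\prod_jA_j\subset[0,1]^m$ with $|A_j|\le N$. There is a set $\mathcal T$ of $O(N^{t-1})$ triples $(T,b',j)$, with $|T|<t$, $b'\in A_T$ and $j\notin T$, that has the following property. If $S\ne\emptyset$, $b\in A_S$ and $c_o(S,b)\ne0$, then $(S\setminus\{j\},b_{S\setminus\{j\}},j)\in\mathcal T$ for some $j\in S$.*

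*Proof.* Put $\Gamma(T,b_T)=\bigcup_{T'\subset T}\Gamma(b_{T'},o_{T'^c})$. This set has at most $2^{|T|}\bar t$ elements.

Suppose $T\subsetneq S$ and $\Gamma(T,b_T)$ misses $S\setminus T$. Then the values of $g$ in the sum defining $c_o(S,b)$ do not depend on which coordinates in $S\setminus T$ are switched from $o$ to $b$. Hence $c_o(S,b)=0$.

So if $c_o(S,b)\ne0$, we can list $S$ as $j_1,\dots,j_k$, with $k\le t$, so that each $j_i$ lies in $\Gamma(T,b_T)$ for $T=\{j_1,\dots,j_{i-1}\}$. There are at most $t(2^t\bar t)^tN^{t-1}$ sequences $(j_1,b_{j_1},\dots,j_{k-1},b_{j_{k-1}},j_k)$ of this kind, and each determines one triple. ∎

We next interpolate. Let $\nu=\lceil\beta\rceil$ and $N\in\{\nu+1,2\nu+1,\dots\}$. For shifts $\tau_j\in[0,1]$, let
$$A_j=\{(i+\tau_j)/N:0\le i<N\}.$$
Divide $A_j$ into blocks of $\nu+1$ consecutive nodes, with adjacent blocks sharing an end node. Interpolate by a polynomial of degree at most $\nu$ on each block, and extend the first and last polynomials to the ends of $[0,1]$. Write the resulting operator as $Q_jv=\sum_{b\in A_j}v(b)\ell_{j,b}$.

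The functions $\ell_{j,b}$ are continuous and uniformly bounded, and they sum to one. At most $\nu+1$ of them are nonzero at any point. Since $Q_j$ reproduces polynomials of degree $\nu$, Taylor's theorem gives $\|Q_jv-v\|_\infty\lesssim\|v\|_\beta N^{-\beta}$. Put $Q_A=Q_1\otimes\dots\otimes Q_m$.

**Lemma 3.** *Let $g\in\mathcal S_m(t,\beta,K)$. For every $o$,*
$$Q_Ag(x)=\sum_{|S|\le t}\sum_{b\in A_S}c_o(S,b)\prod_{j\in S}\ell_{j,b_j}(x_j).\tag{8}$$
*Only $O(N^t)$ coefficients are nonzero, each is at most $2^tK$ in absolute value, and $\|Q_Ag-g\|_\infty\lesssim N^{-\beta}$.*

*Proof.* Applying $Q_A$ to (7) gives (8), and Lemma 2 bounds the number of nonzero coefficients. Their size is bounded by definition.

Fix $x$ and take $o=x$. The term $S=\emptyset$ equals $g(x)$. In each coordinate at most $\nu+1$ nodes contribute to (8). By Lemma 2 for this smaller grid, only $O(1)$ sets $S$ contribute.

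The contribution of $S\ne\emptyset$ is obtained by applying the functionals $v\mapsto Q_jv(x_j)-v(x_j)$, $j\in S$, to $g(\cdot,x_{S^c})$. The first functional produces a function that is uniformly $O(N^{-\beta})$. The remaining ones, at most $t-1$ in number, have bounded norm. ∎

*Proof of Theorem 2.1(c).* We adapt the count of relevant variables of a Boolean function in [14], giving each variable its own weight as in [8]. Let $W_j$ be the set of $x$ such that $g$ is nonconstant on the line through $x$ in direction $j$. If $x\in W_j$, then $j\in\Gamma(x)$. Hence
$$\sum_j\operatorname{vol}(W_j)\le\bar t.\tag{9}$$

Fix $j$ with $I_j>0$. By Lemma 3 and $I_j\le2K$, there is an $N\lesssim I_j^{-1/\beta}$ such that $\|Q_Ag-g\|_\infty<I_j/2$ for all shifts. Then $Q_Ag$ depends on coordinate $j$, and so does the restriction of $g$ to $A$. Thus, for some $b,b'\in A_j$, the function $G=g(\cdot,b)-g(\cdot,b')$ of the other coordinates is not identically zero on the grid.

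Choose a largest set $S$, possibly empty, in which $G$ has a nonzero mixed difference on the grid. By (a), $|S|\le t-1$. By maximality, this difference is unchanged when the coordinates outside $S$ move within the grid. For every value of those coordinates, $G$ is therefore nonzero at one or more of the $N^{|S|}$ remaining grid points. So $W_j$ contains at least a fraction $N^{-(t-1)}$ of $A$.

With independent uniform shifts, a uniform point of $A$ is uniform on the cube. Hence $\operatorname{vol}(W_j)\ge N^{-(t-1)}\gtrsim I_j^{(t-1)/\beta}$, and (9) completes the proof. ∎

### 3.2 Proof of Theorem 2.2

The next lemma determines which inputs of a module are needed, and how accurately.

**Lemma 4.** *Let $g\in\mathcal S_m(t,\beta,K)$ and $0<\epsilon\le1$. There are a nonempty set $J$ and integer powers of two $\delta_j\in[\epsilon^{1\vee(1/\beta)}/2,1]$, $j\in J$, with the following properties.*

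*(i) $|g(x)-g(y)|\lesssim\epsilon$ whenever $|x_j-y_j|\le\delta_j$ for all $j\in J$.*

*(ii) For each fixed $\lambda\ge0$, $\sum_{j\in J}\delta_j^{-\lambda}\lesssim\epsilon^{-\max\{\lambda,(t-1+\lambda)/\beta\}}$. In particular, $|J|\lesssim\epsilon^{-(t-1)/\beta}$.*

*Proof.* Put $h=\epsilon^{1/\beta}$, $h_j=(I_j/(2K))^{1/\beta}\le1$ and $J=\{j:h_j\ge h\}$. By Theorem 2.1(c), $\sum_{j\in J}h_j^{t-1}\lesssim1$.

For $\Gamma=\Gamma(x)$ we have $g(x)=g(x_\Gamma,y_{\Gamma^c})$, and this point differs from $y$ in at most $\bar t$ coordinates. It therefore suffices to prove (i) for a change in one coordinate $j$. For $j\notin J$, the effect is at most $I_j\le2K\epsilon$.

If $\beta\le1$, take $\delta_j=h$. The Hölder condition gives (i), and $|J|\lesssim h^{-(t-1)}$ gives (ii).

If $\beta>1$, let $v$ be the restriction of $g$ to a line in direction $j\in J$. On a subinterval of length $h_j/2$ with endpoint $z$, both $v-v(z)$ and its Taylor remainder at $z$ are $O(h_j^\beta)$. Its Taylor polynomial is thus $O(h_j^\beta)$ there. Equivalence of norms on polynomials of bounded degree gives $|v'(z)|\lesssim h_j^{\beta-1}$. So (i) holds with $\delta_j=\epsilon h_j^{1-\beta}\in[\epsilon,h]$. Moreover,
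$$\sum_{j\in J}\delta_j^{-\lambda}=\epsilon^{-\lambda}\sum_{j\in J}h_j^{t-1}h_j^{\lambda(\beta-1)-(t-1)}\lesssim\epsilon^{-\lambda}\max\{1,h^{\lambda(\beta-1)-(t-1)}\},$$
which is (ii).

Finally, round the $\delta_j$ down to powers of two. If $J$ is empty, add any index with $\delta_j=1$. ∎

**Lemma 5.** *If $0<\epsilon\le1$ and $m\lesssim\epsilon^{-(t-1)/\beta}$, then $\mathcal S_m(t,\beta,K)$ has an $O(\epsilon)$-net of log-cardinality $O(\epsilon^{-t/\beta})$.*

*Proof.* Let $g_i=Q_Ag$ for the unshifted grid with $N_i=\nu2^i+1$ nodes, and let $g_{-1}=0$. By Lemmas 2 and 3, $g_i$ lies in a linear space of dimension $O(2^{it})$ that is determined by $\mathcal T$. The logarithm of the number of possible sets $\mathcal T$ is $O(2^{i(t-1)}\log(mN_i))$. The increment $g_i-g_{i-1}$ lies in a sum of two such spaces and has supremum norm $O(2^{-i\beta})$.

Let $i^*\ge0$ be the least integer with $2^{-i^*\beta}\le\epsilon$. For $i\le i^*$, approximate the $i$th increment within $\epsilon2^{i-i^*}$. The total error in $g$ is $O(\epsilon)$. By the volume bound for covering a finite-dimensional ball, the log-cardinality needed is at most a constant times
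$$\sum_{i\le i^*}\big\{2^{it}(1+i^*-i)+2^{i(t-1)}\log(mN_i)\big\}\lesssim2^{i^*t}+(1+i^*)^22^{i^*(t-1)}\lesssim\epsilon^{-t/\beta}.\qquad∎$$

Let $\mathcal G_{-1}$ be the set of the $d$ coordinate functions, so that members of $\mathcal G_0$ also have the form (3). Put $H_u(\epsilon)=\epsilon^{-\rho_u}+\epsilon^{-\kappa_u}\log d$.

Say that functions $f_\zeta$, $\zeta\in\{-1,1\}^M$, form an *$(M,\delta)$-cube* if there are points $x^0,\dots,x^M$ with
$$f_\zeta(x^0)=1/4,\qquad f_\zeta(x^i)=1/2+\zeta_i\delta\quad(1\le i\le M)$$
for all $\zeta$.

**Lemma 6.** *Under (5), for every $\delta$ below a positive constant, $\mathcal G_q$ contains an $(M,\delta)$-cube with $M\gtrsim H(\delta)$.*

*Proof.* Reserve disjoint blocks of $t_0,\dots,t_q$ coordinates. There remain $d'\ge2$ coordinates. Assign a distinct one of these to each $\zeta\in\{-1,1\}^M$, where $M=\lfloor\log_2d'\rfloor\gtrsim\log d$. Their values can be prescribed freely at each point, so they form an $(M,\delta)$-cube in $\mathcal G_{-1}$.

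Suppose cubes of size $\gtrsim H_{u-1}(\delta)$ have been built in $\mathcal G_{u-1}$ for all small $\delta$, without using blocks $u,\dots,q$. Write $t=t_u$ and $h=\delta^{1/\beta_u}$. Take $\delta$ so small that $\delta,h\le1/8$ and both lie in the range of the induction hypothesis.

Fix a smooth $\gamma:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\gamma(0)=1$, and put $\psi(y)=\gamma(y-1)-\gamma(y+1)$. Fix a smooth $\chi:[0,1]\to[1/4,1/2]$ with $\chi(1/4)=1/4$ and $\chi=1/2$ on $[3/8,1]$. In dimension $e\ge1$, choose $\lfloor1/(4h)\rfloor^e$ disjoint cubes $z^k+(-h,h)^e$ in $[1/2,1]^e$, and put $\gamma_k(z)=\prod_i\gamma((z_i-z_i^k)/h)$. Below, $z$ consists of coordinates from block $u$. There are three constructions.

1. The identity module preserves the previous cube. It also shows that coordinate functions belong to every $\mathcal G_u$.

2. With $e=t$, the functions $\chi(z_1)+\delta\sum_k\zeta_k\gamma_k(z)$ form a cube of size $\gtrsim h^{-t}$, at the points $z^k$ and a point with $z_1=1/4$.

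3. Take an $(M',h)$-cube $(f_\zeta)$ in $\mathcal G_{u-1}$ with $M'\gtrsim H_{u-1}(h)$. For $t\ge2$, let $e=t-1$ and
$$g(z,y)=\chi(z_1)+\delta\sum_k\gamma_k(z)\,\psi\Big(\frac{y_k-1/2}h\Big).$$
At most one $\gamma_k(z)$ is nonzero, so $g$ is pointwise $t$-sparse. Substitute $y_k=f_{\zeta^k}$, with a separate sign vector $\zeta^k$ for each $k$. At the point that combines $z^k$ with $x^i$, the value is $1/2+\zeta^k_i\delta$. At $z_1=1/4$ it is $1/4$. For $t=1$, use $g(y)=\chi(y)+\delta\psi((y-1/2)/h)$ with $y=f_\zeta$. In both cases the new cube has size $\gtrsim h^{-(t-1)}H_{u-1}(h)$.

In constructions 2 and 3 the modules take values in $[0,1]$. Along an axis-parallel line, each is $\chi$ or a constant, plus disjointly supported terms $\lambda h^{\beta_u}\gamma((\cdot-c)/h)$ with $|\lambda|\le1$. Their Hölder norms are thus bounded by a constant $K_0$ depending only on $\beta_u$. For $u=0$, this description and the sparsity remain valid after substituting coordinates for the $y_k$, even with repetitions. So all the functions belong to $\mathcal G_u$.

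By (4), the largest of the three cubes has size $\gtrsim H_u(\delta)$. ∎

*Proof of Theorem 2.2.* The lower bound follows from Lemma 6 with $\delta=2\epsilon$.

For the upper bound we show $\log\mathcal N(\epsilon,\mathcal G_u)\lesssim H_u(\epsilon)$ by induction. The case $u=-1$ is clear. Given $f=g(f_1,\dots,f_m)\in\mathcal G_u$, apply Lemma 4 to $g$. Let $\bar g$ be $g$ with the inputs outside $J$ set to zero, and relabel $J$ as $\{1,\dots,|J|\}$. Then $\bar g\in\mathcal S_{|J|}(t_u,\beta_u,K)$. We record three things:

- The number $|J|$ and the tolerances $\delta_j$. Each tolerance has $O(\log(2/\epsilon))$ possible values, so the logarithm of the number of choices is $O(\epsilon^{-t_u/\beta_u})$.
- A net element $\tilde g$ within $O(\epsilon)$ of $\bar g$, from Lemma 5.
- For each $j\in J$, a net element $\tilde f_j$ within $\delta_j$ of $f_j$, clipped to $[0,1]$.

By Lemma 4(i), $\tilde g((\tilde f_j)_{j\in J})$ is within $O(\epsilon)$ of $f$. For each tolerance vector that occurs, the logarithm of the number of records is at most a constant times
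$$\epsilon^{-t_u/\beta_u}+\sum_{j\in J}\big(\delta_j^{-\rho_{u-1}}+\delta_j^{-\kappa_{u-1}}\log d\big)\lesssim H_u(\epsilon),$$
by Lemma 4(ii) and (4). Summing over tolerance vectors and rescaling $\epsilon$ completes the induction. ∎

### 3.3 Proof of Theorem 2.3

Put $\mu(\epsilon)=1\wedge C_d\epsilon^\alpha$ and $\omega(\epsilon)=\epsilon\mu(\epsilon)$. The equation $\epsilon^{2+a}\mu(\epsilon)=x$ has the solution
$$\epsilon_a(x)=\max\{x^{1/(2+a)},(x/C_d)^{1/(\alpha+2+a)}\},$$
and $r_a(x)=1\wedge\omega(\epsilon_a(x))$. Hence $\epsilon_*=\epsilon_\rho(1/n)\vee\epsilon_\kappa(\log d/n)$ satisfies
$$\tfrac12H(\epsilon_*)\le n\epsilon_*\omega(\epsilon_*)\le H(\epsilon_*),\qquad r_\rho(1/n)+r_\kappa(\log d/n)\asymp\omega(\epsilon_*\wedge1).\tag{10}$$

We use Assouad's argument, as in [1].

**Lemma 7.** *Let continuous functions $f_\zeta:\mathcal X\to[0,1]$ form an $(M,\delta)$-cube with $\delta\le1/4$. Let $0<w\le1/M$ and $nw\delta^2\le1/128$. There is a density for $X$ such that, for every $\zeta$,*
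$$|f_\zeta(X)-1/2|>\delta/2\ \text{ a.s.},\qquad\mathbb P(|f_\zeta(X)-1/2|\le1/8)\le Mw,\tag{11}$$
*and every classifier has excess risk at least $Mw\delta/4$ under some $\eta_\theta=f_\zeta$.*

*Proof.* Choose disjoint boxes $B_i\ni x^i$ so small that $|f_\zeta-f_\zeta(x^i)|\le\delta\sqrt w/4$ on $B_i$ for all $\zeta$. Spread mass $w$ uniformly on each of $B_1,\dots,B_M$, and the remaining mass on $B_0$. Then (11) holds, and $f_\zeta(X)\in[3/16,13/16]$.

If $\zeta$ and $\zeta'$ differ in one entry, then $\|f_\zeta-f_{\zeta'}\|_{L^2(\mathbb P_X)}\le3\delta\sqrt w$. The Kullback–Leibler divergence between Bernoulli laws with parameters $p,p'\in[3/16,13/16]$ is at most $7(p-p')^2$. So the divergence between the two sample laws is at most $63nw\delta^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Therefore, for each $x\in B_i$ with $i\ge1$, the probability that $\widehat C(x)\ne\zeta_i$, averaged over $\zeta$, is at least $1/4$. On $B_i$ the Bayes label is $\zeta_i$ and $|2f_\zeta-1|\ge\delta$. Integrating over the boxes gives the claim. ∎

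*Proof of Theorem 2.3.* Apply Lemma 6 with $\delta=c(\epsilon_*\wedge1)$ for a small constant $c$, and set $w=\mu(\delta/2)/M$. By (10) and the monotonicity of $\mu$ and $H$,
$$nw\delta^2\lesssim c^2\,n\epsilon_*\omega(\epsilon_*)/H(\epsilon_*)\le c^2.$$
So Lemma 7 applies when $c$ is small enough.

By (11), $\mathbb P(|f_\zeta(X)-1/2|\le\epsilon)$ is zero for $\epsilon\le\delta/2$. It is at most $\mu(\delta/2)\le C_d\epsilon^\alpha$ for $\delta/2<\epsilon\le1/8$. For $\epsilon>1/8$ we have $C_d\epsilon^\alpha\ge1$. Thus Assumption 1 holds, and the MEMR is at least $\delta\mu(\delta/2)/4\gtrsim\omega(\epsilon_*\wedge1)$. Now use (10). ∎

### 3.4 Proof of Theorem 2.4

We need a standard oracle inequality, proved here to track $C_d$, and an approximation result. For $f:\mathcal X\to[-1,1]$, the excess hinge risk is
$$e(f)=\mathbb E\big[|2\eta_\theta(X)-1|\,|f(X)-C_\theta^*(X)|\big].$$
It bounds the excess misclassification risk of $\operatorname{sgn}f$. By Assumption 1,
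$$f=C^*_\theta\ \text{ on }\{|\eta_\theta-1/2|>2\epsilon\}\quad\Longrightarrow\quad e(f)\le8\epsilon\mu(2\epsilon)\lesssim\omega(\epsilon).\tag{12}$$

**Lemma 8.** *Let $\widehat f$ minimize the empirical hinge loss of $n$ observations over a class $\mathcal F$ of $[-1,1]$-valued functions. Under Assumption 1, for every $0<\epsilon\le1$,*
$$\mathbb E\,e(\widehat f)\le2\inf_{f\in\mathcal F}e(f)+4\omega(\epsilon)+\frac{4\log\mathcal N(1/n,\mathcal F)+3}{n\epsilon}.$$

*Proof.* The excess loss $Z_f=Y(C^*_\theta(X)-f(X))$ satisfies $|Z_f|\le2$ and $\mathbb EZ_f=e(f)$. Splitting according to whether $|\eta_\theta-1/2|\le\epsilon$ gives $\mathbb EZ_f^2\le4\mu(\epsilon)+e(f)/\epsilon$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp(-\epsilon Z_f/2)\le\exp\Big\{-\frac\epsilon2\Big(\frac{e(f)}2-2\omega(\epsilon)\Big)\Big\}.$$
Let $\bar Z_f$ be the sample mean, and put $U_f=e(f)/2-2\omega(\epsilon)-\bar Z_f$. Then $\mathbb E\exp(n\epsilon U_f/2)\le1$.

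By Jensen's inequality, the expected maximum of $U_f$ over a minimal $1/n$-net, clipped to $[-1,1]$, is at most $2\log\mathcal N(1/n,\mathcal F)/(n\epsilon)$. Passing from the net to $\mathcal F$ adds at most $3/(2n)$. Finally, $\mathbb E\bar Z_{\widehat f}\le\inf_{\mathcal F}e(f)$. ∎

**Lemma 9.** *For $f\in\mathcal G_u$ and $0<\epsilon\le1$, there is a $[0,1]$-valued ReLU network within $\epsilon$ of $f$ in the supremum norm that reads $O(\epsilon^{-\kappa_u})$ features. It has depth $O(\log(2/\epsilon))$ and $O(\epsilon^{-\rho_u}\log(2/\epsilon))$ nonzero parameters, each bounded by $(2/\epsilon)^{O(1)}$.*

*Proof.* We use Lemma A.2 of [15]: for every integer $i\ge1$, a network with $i+4$ hidden layers of width $6$ and parameters bounded by one maps $[0,1]^2$ into $[0,1]$ and approximates the product within $2^{-i}$.

The case $u=-1$ is trivial. For $f=g(f_1,\dots,f_m)\in\mathcal G_u$, take $J$, $\delta_j$ and $\bar g$ as in the proof of Theorem 2.2. Approximate $\bar g$ within $O(\epsilon)$ by (8), with $N\asymp\epsilon^{-1/\beta_u}$.

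Each $\ell_{j,b}$ is continuous and has at most two nonzero polynomial pieces. For each piece, consider the ramp that maps its interval affinely onto $[0,1]$ and is constant on either side. A ramp takes two ReLU units with parameters $O(N)$. Summing increments over the pieces writes $\ell_{j,b}$ as a constant plus polynomials in these ramps, with bounded degrees and coefficients.

Each of the $O(N^{t_u})$ terms in (8) is thus a polynomial with bounded degree and coefficients in at most $2t_u$ ramps. It can be computed within $\epsilon N^{-t_u}$ using $O(\log(2/\epsilon))$ layers and parameters. Add the terms and clip to $[0,1]$.

Feed this network with the networks that approximate $f_j$ within $\delta_j$, $j\in J$. Pad these to a common depth with identity units, at a cost of $O(|J|\log(2/\epsilon))$ parameters. By Lemma 4(i), the error is $O(\epsilon)$. By Lemma 4(ii), the numbers of parameters and of features read are at most constant multiples of
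$$\Big(\epsilon^{-t_u/\beta_u}+\sum_{j\in J}\delta_j^{-\rho_{u-1}}\Big)\log\frac2\epsilon\lesssim\epsilon^{-\rho_u}\log\frac2\epsilon\qquad\text{and}\qquad\sum_{j\in J}\delta_j^{-\kappa_{u-1}}\lesssim\epsilon^{-\kappa_u}.$$
The bounds on depth and parameter size follow from $\log(2/\delta_j)\lesssim\log(2/\epsilon)$. Rescaling $\epsilon$ finishes the proof. ∎

*Proof of Theorem 2.4(a).* If $\epsilon_*>1$, the claim is trivial by (10). Otherwise apply Lemma 8 with $\epsilon=\epsilon_*$ to the functions $\operatorname{sgn}(g-1/2)$, where $g$ ranges over a minimal $\epsilon_*$-net of $\mathcal G_q$. By (12), Theorem 2.2 and (10), the excess risk is at most a constant times
$$\omega(\epsilon_*)+\frac{H(\epsilon_*)}{n\epsilon_*}\lesssim\omega(\epsilon_*).\qquad∎$$

*Proof of Theorem 2.4(b).* We first bound the entropy of $\mathcal F(L,s,k)$. There are at most $d^k$ choices of input features. After unused units are deleted, all widths are at most $s$, leaving at most $(L+1)(s+1)^2$ positions for the nonzero parameters. By induction over layers, moving each parameter by at most $\xi$ changes the output by at most $\xi(L+1)\{2^L(s+1)\}^{L+1}$. Hence
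$$\log\mathcal N(1/n,\mathcal F(L,s,k))\lesssim k\log d+s\{L^2+L\log(s+1)+\log n\}.\tag{13}$$

Let $\epsilon=\epsilon_\rho(\log^3n/n)\vee\epsilon_\kappa(\log d/n)$. We may assume that $\epsilon\le1$ and that $n$ exceeds a constant, since otherwise the asserted bound is at least a positive constant. Note that $\epsilon\ge n^{-1/(2+\rho)}$.

Let $\tilde\eta$ be the network of Lemma 9 for $\eta_\theta$, and let $f$ be $(\tilde\eta-1/2)/\epsilon$ clipped to $[-1,1]$, as in [10, 16]. Then $f$ satisfies (12). It belongs to $\mathcal F(L,s,k)$ for some
$$L\asymp\log n,\qquad s\asymp\epsilon^{-\rho}\log n,\qquad k\asymp\epsilon^{-\kappa},$$
and these are all at most $n$ when $n$ is large.

Apply Lemma 8 and (13) to this class on the first part of the sample. Then apply Lemma 8 on the second part, conditionally on the first, to the at most $n^3$ candidates. This gives
$$\mathcal E_\theta(\widehat C_{\rm DNN})\lesssim\omega(\epsilon)+\frac{\epsilon^{-\rho}\log^3n+\epsilon^{-\kappa}\log d}{n\epsilon}\lesssim\omega(\epsilon),$$
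where the last step uses the definition of $\epsilon$. This is the stated bound. ∎

It remains to justify the comment on sparsity in a band. Let $\Phi:[0,1]\to[0,1]$ be smooth and nondecreasing, with $\Phi(z)=z$ for $|z-1/2|\le\tau/2$ and $\Phi'(z)=0$ for $|z-1/2|\ge\tau$. If (1) holds in the band, then $\Phi\circ\eta_\theta\in\mathcal G_0$ for a larger $K$. For $\epsilon<\tau/4$, approximating $\Phi\circ\eta_\theta$ in place of $\eta_\theta$ still yields (12), so both proofs apply. For larger $\epsilon$ the bounds are trivial.

### 3.5 Proof of Proposition 1

Index the entries of $\zeta$ by the $M=\binom d{\lfloor d/2\rfloor}$ subsets $S$ of size $\lfloor d/2\rfloor$. Put
$$f_\zeta(x)=\frac14+\frac12\max_{S:\zeta_S=1}\ \min_{j\in S}x_j,$$
where an empty maximum is zero. This function is $1$-Lipschitz. Near any point with distinct coordinates, it depends on at most one coordinate.

It equals $1/4$ at the origin and $1/2+\zeta_S/4$ at the indicator vector of $S$. Apply Lemma 7 with $\delta=1/4$ and $w=1/M$, which is allowed when $n\le M/8$. Assumption 1 holds because $|f_\zeta(X)-1/2|>1/8$ almost surely. The MEMR is therefore at least $1/16$. ∎
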